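# LÉVY AND KIEFER CONSTANTS FOR GENERALIZED QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

For uniform data on the unit cube, the generalized quantile processes based on orthants and on boxes converge, up to sign, to suprema of set-indexed Brownian bridges. We find the exact modulus of the upward increments of these suprema on compact subintervals of $(0,1)$. It is Lévy's modulus divided by $\sqrt k$, where $k$ is the number of movable faces. For shortest intervals on the line, with a uniform or a regular unimodal density, we obtain exact Bahadur–Kiefer asymptotics away from $0$ and $1$. Kiefer's constant $1$ becomes $1/\sqrt2$ and the normal factor in his pointwise theorem becomes nonnormal, even when the process itself tends to a Brownian bridge. For shortest intervals of uniform data the limit is not a semimartingale.

*Key words and phrases.* Generalized quantile process, shorth, modulus of continuity, Bahadur–Kiefer process.

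**1. Introduction and main results.** The classical quantile process is Brownian on small scales as well as large ones. Its limit obeys Lévy's modulus of continuity, and that modulus fixes the constant in the theorem of Kiefer (1970) on the error made in inverting the empirical process. Einmahl and Mason (1992) defined quantiles through the smallest member of a class of sets carrying a given mass, and found that the resulting processes can have non-Gaussian limits. We ask what these processes look like on small scales. In the cases treated here they are smoother than Brownian motion, by a factor that counts the faces of the sets.

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$ and empirical measure $P_n$. Write $|A|$ for Lebesgue measure. With $A$ ranging over a class $\mathbb A$, put
$$U(t)=\inf\{|A|:P(A)\ge t\},\qquad U_n(t)=\inf\{|A|:P_n(A)\ge t\},$$
and $\bar P_n(t)=\sup\{P_n(A):|A|\le U(t)\}$. The generalized quantile process and its empirical companion are
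$$\beta_n(t)=n^{1/2}\,\frac{U_n(t)-U(t)}{U'(t)},\qquad \bar\alpha_n(t)=n^{1/2}(\bar P_n(t)-t).$$
Throughout, $0<a<b<1$. Under the conditions of Einmahl and Mason (1992), $\bar\alpha_n$ and $-\beta_n$ converge weakly on $[a,b]$ to
$$B(t)=\sup\{B_P(A):A\in\mathbb A,\ P(A)=t,\ |A|=U(t)\},\tag{1.1}$$
where $B_P$ is the $P$-Brownian bridge.

Their Examples 3(a) and 3(b) take $P$ uniform on $[0,1]^d$ and one of two classes:

(A$_1$) the orthants $\prod_i[0,y_i]$ in the cube, which have $k=d$ movable faces;

(A$_2$) the boxes $\prod_i[x_i,y_i]$ in the cube, which have $k=2d$ movable faces.

The process $B$ is a Brownian bridge if $k=1$ and is non-Gaussian otherwise.

THEOREM 1.1. *Let $P$ be uniform on $[0,1]^d$, $d\ge1$, and assume* (A$_1$) *or* (A$_2$). *With probability $1$, for all $0<a<b<1$,*
$$\lim_{h\downarrow0}\ \sup_{\substack{a\le s\le t\le b\\ t-s\le h}}\frac{B(t)-B(s)}{(2h\log(1/h))^{1/2}}=\frac1{\sqrt k}.\tag{1.2}$$
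*The same limit holds for $|B(t)-B(s)|$ whenever $[a,b]$ lies in a certain random open subset of $(0,1)$ of measure $1$. Under* (A$_2$) *with $d=1$, it holds for $|B(t)-B(s)|$ on every $[a,b]$.*

For the remaining results let $d=1$ and let $\mathbb A$ be the closed intervals. Then $U_n(t)$ is the length of the shortest interval containing a fraction $t$ of the data, the *shortt*. We assume one of the following.

(F$_1$) $P$ is uniform on $[0,1]$.

(F$_2$) $P$ has a density $f$ that is continuous on $\mathbb R$. The set $\{f>0\}$ is an interval on which $f$ is continuously differentiable, with $f'>0$ to the left and $f'<0$ to the right of one point.

Under (F$_2$), $B$ is a standard Brownian bridge. Define the Bahadur–Kiefer process $K_n=\bar\alpha_n+\beta_n$.

THEOREM 1.2. *For the shortt under* (F$_1$) *or* (F$_2$), *and all $0<a<b<1$,*
$$\frac{n^{1/4}}{(\log n)^{1/2}}\ \frac{\sup_{a\le t\le b}|K_n(t)|}{\sup_{a\le t\le b}|\beta_n(t)|^{1/2}}\ \to_{\mathbb P}\ \frac1{\sqrt2}.\tag{1.3}$$

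Next let $Z$ be a two-sided standard Brownian motion. Let $R(u)$ and $R(-u)$, $u\ge0$, be three-dimensional Bessel processes from $0$, independent of each other and of $Z$. Set
$$\Xi=2^{-1/2}\min_{u\in\mathbb R}\{R(u)+R(u+1)+Z(u+1)-Z(u)\}.\tag{1.4}$$
The minimum exists because $R(u)\ge|u|^{1/3}$ for large $|u|$, while the increments of $Z$ over bounded lags grow at most logarithmically.

THEOREM 1.3. *For the shortt under* (F$_1$) *or* (F$_2$), *and each $0<t<1$,*
$$n^{1/4}K_n(t)\to_d|B(t)|^{1/2}\,\Xi,\tag{1.5}$$
*with $\Xi$ independent of $B(t)$. The law of $\Xi$ is symmetric and nonnormal, and $\log\mathbb P(\Xi>x)\sim-x^2$ as $x\to\infty$.*

THEOREM 1.4. *For the shortt under* (F$_1$), *$B$ is not a semimartingale on any interval $[a,b]$, in any filtration.*

REMARK 1.1. For $d\ge2$ we do not determine the modulus of the downward increments near those exceptional $t$ at which a movable face of an optimal set lies on the boundary of the cube. Theorems 1.2–1.4 are proved only on the line.

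*Discussion.* For the classical uniform quantile process, with suprema over $[0,1]$, the limit in (1.3) is $1$ [Kiefer (1970); see Deheuvels and Mason (1990) for almost sure convergence]. There (1.5) holds with a standard normal variable in place of $\Xi$ [Kiefer (1967)]. Our passage from a modulus to (1.3) follows the pattern of those papers.

First order theory for the shortt is due to Grübel (1988) and Einmahl and Mason (1992). The closest second order work is Polonik (1997), which gives Bahadur–Kiefer approximations for generalized quantile processes in the form of rates. Kim and Pollard (1990) and Berthet and Einmahl (2022) treat the cube root fluctuations of the optimal set. Under (F$_1$), the law of $B(t)$ for fixed $t$ is the limit law of the scan statistic; see Cressie (1980). We know of no earlier exact modulus for a non-Gaussian process (1.1), and of no exact Bahadur–Kiefer theorem for the shortt.

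The constant in (1.2) has a simple source. An optimal set of volume $t$ can be reduced to volume $t-h$ at any one of its $k$ faces. Hence $B(t)-B(t-h)$ can be large only if $k$ nearly disjoint slabs all carry a large mass. The harder point is that this does happen somewhere. Optimal sets for different $t$ can share faces, and too much sharing would lower the constant. Lemma 3.3 bounds the sharing by combining a projection inequality, the symmetry among the faces and concentration on convex events.

**2. Examples.** Before the examples we estimate the tail of $\Xi$.

PROPOSITION 2.1. *There is a constant $C$ such that for all large $x$,*
$$e^{-x^2-Cx}\le\mathbb P(\Xi>x)\le Cx^{-2}(\log x)^{10}e^{-x^2}.\tag{2.1}$$
*In particular, $\Xi$ is not a centered normal variable.*

PROOF. For $s\ge0$ put $R_\pm(s)=R(\pm s)$, $Z_\pm(s)=\pm Z(\pm s)$ and
$$Y_\pm=(R_\pm+Z_\pm)/\sqrt2,\qquad \tilde Y_\pm=(R_\pm-Z_\pm)/\sqrt2.$$
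Then $\Xi$ is the least value taken by the three functions
$$Y_-(s)+Y_+(1-s),\quad0\le s\le1;\qquad Y_\pm(1+s)+\tilde Y_\pm(s),\quad s\ge0.\tag{2.2}$$

Let $\chi(s)=s\wedge1$ and $c>0$. For nonnegative functionals $\Phi$,
$$E\Phi(R_+)\ge E\big[\Phi(R_++c\chi)\,e^{-cR_+(1)-c^2/2}\big].\tag{2.3}$$
Indeed, the Bessel process from $\varepsilon>0$ on $[0,T]$, $T\ge1$, is Brownian motion $w$ weighted by $\varepsilon^{-1}w(T)1\{\min w>0\}$. Adding $c\chi$ can only increase this weight. The Cameron–Martin formula and $\varepsilon\downarrow0$ now give (2.3). For $Z_\pm$ the same relation is an equality.

Adding $x\chi/\sqrt2$ to all four of $R_\pm,Z_\pm$ raises each function in (2.2) by $x$. Therefore
$$\mathbb P(\Xi>x-K)\ge e^{-x^2}E\big[e^{-x(Y_+(1)+Y_-(1))};\ \Xi>-K\big].$$
A large fixed $K$ yields the lower bound.

For the upper bound put $l=\log x$. The pairs $(Y_\pm(1),\tilde Y_\pm(1))$ are independent, with density proportional to $(y+v)_+^2e^{-(y^2+v^2)/2}$. The event $\Xi>x$ requires $Y_\pm(1)>x$, which has probability $O(x^2e^{-x^2})$. Condition on this. Outside probability $O(x^{-10})$,
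$$Y_\pm(1)\le x+l^2/x,\qquad|\tilde Y_\pm(1)|\le l,$$
and so $R_\pm(1)\ge x/2$.

Now condition on these endpoint values. Given $R_+(1)=r$, write $R_+(s)=|rse_1+\mathbf w(s)|$ on $[0,1]$, where $\mathbf w$ is a three-dimensional Brownian bridge. Outside probability $O(x^{-10})$ we have $|\mathbf w(s)|\le l(s\vee x^{-2})^{1/2}$ for all $s$. Use the triangle inequality when $s\le x^{-2}$, and otherwise use
$$|pe_1+\mathbf w|\le p+w_1+|\mathbf w|^2/(2p),\qquad p=rs.$$
This gives $R_+(s)\le rs+w_1(s)+Cl^2/x$. In the same way $R_+(1+s)-r$, $0\le s\le1$, is at most an independent Brownian motion plus $Cl^2/x$. The same holds for $R_-$.

By (2.2), $\Xi>x$ then implies, with $\varepsilon=Cl^2/x$,
$$\gamma_-(s)+\gamma_+(1-s)\ge-\varepsilon,\qquad w_\pm(s)+\tilde\gamma_\pm(s)\ge-\varepsilon-ls,\qquad0\le s\le1.$$
Here $\gamma_\pm,\tilde\gamma_\pm$ are Brownian bridges, $w_\pm$ are Brownian motions, and all six are independent. The first event has probability $O(\varepsilon^2)$. Outside probability $O(x^{-10})$, the process $w_\pm+\tilde\gamma_\pm$ is at most $ls$ plus a Brownian motion of variance $2$. Hence each of the other two events has probability $O(\varepsilon l)$. The product is $O(l^{10}x^{-4})$, which proves (2.1).

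A centered normal law satisfying (2.1) would have variance $1/2$. Its tail would be of order $x^{-1}e^{-x^2}$, contrary to the upper bound. □

EXAMPLE 1 (Normal shortt). Let $P$ be normal with mean $\mu$. The class of all intervals and the class of intervals centered at $\mu$ have the same $U$. Their quantile processes differ by $o_{\mathbb P}(1)$ on $[a,b]$. The second is the ordinary quantile process of $2|X_i-\mu|$, and Kiefer's theorems apply to it. The first obeys (1.3) and (1.5). Thus the freedom to move the interval is invisible in the weak limit, but changes the leading term of the remainder.

EXAMPLE 2 (Uniform shortt). Under (F$_1$), $B(t)$ is the largest increment of a Brownian bridge over a window of length $t$. As a function of the window length it has the modulus of a Brownian motion of variance $1/2$, and yet it is not a semimartingale.

EXAMPLE 3 (Multivariate uniform). Under (A$_1$) or (A$_2$), any piece of a single path of $B$ determines $k$. In particular, the laws of $B$ on $C[a,b]$ for different values of $k$ are mutually singular. For $k\ge2$ they are singular with respect to the law of the Brownian bridge.

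**3. Proofs of the theorems.** Let $W$ be white noise on $\mathbb R^d$. A *box* will mean a set of positive volume of the form in (A$_1$) or (A$_2$), not necessarily inside the cube. A *face* will mean a movable face. We identify a box with the vector of positions of its $k$ faces, and write $\|\cdot\|$ for the maximum norm and $m$ for Lebesgue measure on $\mathbb R^k$. On compact sets of boxes, $\|A-A'\|$ is comparable to $|A\triangle A'|$.

Fix $0<a_0<a<b<b_0<1$. Let $\mathbb K$ be the set of boxes in the cube with volume in $[a_0,b_0]$, and let $\mathbb K^+$ be a compact set of boxes large enough for the constructions below. Put $L=\log(1/h)$ with $h$ small. Positive constants $c,C$ may change from line to line, but do not depend on $h$. Define
$$X(A)=W(A)-D(A),\qquad M(t)=\max\{X(A):A\in\mathbb K,\ |A|=t\}.$$
The drift $D$ is nonrandom, may depend on $h$, and has Lipschitz constant at most $h^{-2/5}$. When $D=0$ we may take $B(t)=M(t)-tW([0,1]^d)$. The *deficit* of $A\in\mathbb K$ is $M(|A|)-X(A)$.

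By the usual Gaussian chaining bound, there is an event $\Omega_h$ of probability at least $1-h$ on which
$$|W(A)-W(A')|\le C\{L(\|A-A'\|+h^2)\}^{1/2},\qquad A,A'\in\mathbb K^+.\tag{3.1}$$
For $t\in[a_0,b_0]$, each $A\in\mathbb K$ is within $C\big||A|-t\big|$ of a box in $\mathbb K$ of volume $t$. So $M(|A|)$ and the deficit satisfy (3.1) too, with the extra term $Ch^{-2/5}\|A-A'\|$.

For $\varphi\in L^2$, write $W+\varphi$ for the process $A\mapsto W(A)+\int_A\varphi$. We use three known facts.

FACT 3.1. For a Borel set $E$ of paths and $0<\theta<1$,
$$\mathbb P(W+\varphi\in E)\le\mathbb P(W\in E)^{1-\theta}\exp\big(\|\varphi\|_2^2/(2\theta)\big),\tag{3.2}$$
$$\mathbb P(W\in E,\ W(\varphi)\ge x)\le\exp\big(-x+\|\varphi\|_2^2/2\big)\,\mathbb P(W+\varphi\in E).\tag{3.3}$$
Both follow from the Cameron–Martin formula, the first by Hölder's inequality.

FACT 3.2. Let $E_1,E_2$ be Borel subsets of a closed convex set $E$ of paths. If no shift $\varphi$ with $\|\varphi\|_2\le r$ takes a point of $E_1$ into $E_2$, then
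$$\mathbb P(W\in E_1)\,\mathbb P(W\in E_2)\le e^{-r^2/4}\,\mathbb P(W\in E)^2.$$
In finite dimensions this is the Prékopa–Leindler inequality, applied as in Maurey (1991). The general case follows by taking $E_1,E_2$ compact and passing to the limit along finite-dimensional projections.

FACT 3.3 [Finner (1992); Bollobás and Thomason (1995)]. Suppose $J_1,\dots,J_p\subset\{1,\dots,k\}$ cover each index exactly $q$ times. For a Borel set $\mathbb B\subset\mathbb R^k$, $m(\mathbb B)^q$ is at most the product of the measures of the projections of $\mathbb B$ on the coordinates $J_1,\dots,J_p$.

For $r\le|A|$, let $\phi_{A,r}$ be the sum of the indicators of the $k$ slabs of volume $r$ that lie inside $A$ along its faces. Then
$$\int\phi_{A,r}=kr,\qquad\|\phi_{A,r}\|_2^2=kr+O(r^2),\qquad\int\phi_{A,r}\phi_{A,r'}\le k^2(r\wedge r').$$
For any box $A'$, the set $A\setminus A'$ is a union of slabs along faces of $A$. Either one of them has volume at least $r$, or all lie where $\phi_{A,r}\ge1$. Hence
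$$\int_{A\setminus A'}\phi_{A,r}\ge r\wedge|A\setminus A'|.\tag{3.4}$$

We first show that few boxes are nearly optimal, even after a perturbation.

LEMMA 3.1. *Let $\mathbb C$ be a compact set of boxes. Call $A\in\mathbb C$ $\eta$-close if, for some $\varphi$ with $\|\varphi\|_2\le\eta L^{1/2}$, the value of $X+\varphi$ at $A$ is within $L^2h^{1/2}$ of its maximum over $\{A'\in\mathbb C:|A'|=|A|\}$. For every $\varepsilon>0$ there is an $\eta>0$ such that, for small $h$ and uniformly in $D$,*
$$E\,m\{A\in\mathbb C:A\text{ is }\eta\text{-close}\}\le h^{k-1-\varepsilon}.$$

PROOF. Put $r_l=2^{-l}|A|$ for $0\le l\le l_0$, where $2^{-l_0}$ is of order $hL^5$. Let $H_A$ be the set of paths for which every maximizer $A'$ of $X$ in $\mathbb C$ of volume $|A|$ satisfies $|A\setminus A'|\le r_{l_0}$. For each volume, the boxes $A$ for which $H_A$ occurs lie within $ChL^5$ of one box. Integrating over the volume,
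$$\int_{\mathbb C}\mathbb P(W\in H_A)\,dm(A)\le C(hL^5)^{k-1}.\tag{3.5}$$

Suppose $A$ is $\eta$-close, with shift $\varphi$. Let $\varphi^*$ be the decreasing rearrangement of $|\varphi|$, and set
$$b_l=r_l^{-1/2}\int_0^{2r_l}\varphi^*,\qquad n_l=\lfloor b_l\eta^{-1/2}\rfloor,\qquad \psi=2\eta^{1/2}\sum_{l=0}^{l_0}(n_l+2)r_l^{-1/2}\phi_{A,r_l}.$$
Hardy's inequality gives $\sum b_l^2\le C\eta^2L$, so $\sum n_l\le\sum n_l^2\le C\eta L$. The number of possible sequences $(n_l)$ is therefore at most $h^{-\delta(\eta)}$, where $\delta(\eta)\to0$ as $\eta\downarrow0$. Moreover,
$$\|\psi\|_2^2\le C\eta\sum_{l,l'}(n_l+2)(n_{l'}+2)2^{-|l-l'|/2}\le C\eta L.$$

If $A'\in\mathbb C$, $|A'|=|A|$ and $r_l/2<|A\setminus A'|\le r_l$, then by (3.4), for small $h$,
$$X(A')-X(A)\le b_lr_l^{1/2}+L^2h^{1/2}<\eta^{1/2}(n_l+2)r_l^{1/2}\le\int_A\psi-\int_{A'}\psi.$$
Thus $W+\psi\in H_A$. Sum (3.2), with $\theta=\eta^{1/2}$, over the possible $\psi$. Then integrate over $A$, using Jensen's inequality and (3.5). The expectation in the lemma is at most
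$$Ch^{-\delta(\eta)-C\sqrt\eta}\,(hL^5)^{(k-1)(1-\sqrt\eta)}.$$
Take $\eta$ small. □

PROPOSITION 3.1. *Let $y>k^{-1/2}$. Outside an event of probability $O(h^c)$, the following hold for all $a\le s<t\le b$ with $t-s\le h$.*

(i) *$M(t)-M(s)\le y(2hL)^{1/2}$.*

(ii) *$M(s)-M(t)\le y(2hL)^{1/2}$, provided some maximizer of volume $s$ stays in the cube when its faces are pushed outward by $h/a$.*

(iii) *Under* (A$_2$) *with $d=1$ and $D=0$, the proviso in* (ii) *can be dropped.*

PROOF. Fix $y'\in(k^{-1/2},y)$. Suppose (i) fails on $\Omega_h$, and let $A$ be a maximizer of volume $t$. Removing a slab of volume $t-s$ at any face leaves a box of volume $s$. So each of the $k$ slabs has $W$-mass at least $y(2hL)^{1/2}-o(h^{1/2})$.

Round $t-s$ down to a multiple $r$ of $h/L$. By (3.1), every $A'\in\mathbb K$ within $h/L$ of $A$ satisfies
$$\text{deficit of }A'\le Ch^{1/2},\qquad W(\phi_{A',r})\ge ky'(2hL)^{1/2}.\tag{3.6}$$
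These $A'$ have $m$-measure at least $c(h/L)^k$.

For fixed $A'$ and $r$, apply (3.3) with $\varphi=y'(2L/h)^{1/2}\phi_{A',r}$. This shift changes $X$ uniformly by $O((hL)^{1/2})$. Hence the probability of (3.6) is at most
$$Ch^{ky'^2}\,\mathbb P(\text{deficit of }A'\le Lh^{1/2}).$$
Integrate using Lemma 3.1 and sum over the $O(L)$ values of $r$. Markov's inequality bounds the probability of failure on $\Omega_h$ by $CL^{k+1}h^{ky'^2-1-\varepsilon}$. For small $\varepsilon$ this proves (i).

For (ii), start from the maximizer of volume $s$. Each of its $k$ outer slabs of volume $t-s$ has mass at most $-y(2hL)^{1/2}+o(h^{1/2})$. The same argument applies with minus the sum of their indicators in place of $\phi$.

For (iii) it remains to treat an interval within $Ch$ of one end of $[0,1]$. One outer slab is still available, and it contributes the factor $h^{y'^2}$. The intervals concerned have $m$-measure $O(h)$. As such an interval slides inward over a small fixed distance, its mass changes as a Brownian motion of variance $2$. Its deficit is therefore at most $Lh^{1/2}$ with probability $O(Lh^{1/2})$. The resulting bound is $CL^4h^{y'^2-1/2}$, and $y'^2>1/2$. □

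The lower bound needs two further lemmas. In both, $D=0$.

LEMMA 3.2. *For almost every $t$, with probability $1$ no maximizer of volume $t$ has a face on the boundary of the cube.*

PROOF. By symmetry it is enough to consider the probability $q$ that some maximizer has a face in $\{x_1=1\}$. Let $M_u(t)$ be the maximum over those boxes of volume $t$ in the cube that lie in $\{x_1\le1-u\}$. Put $e(t)=t^{-1/2}EM(t)$. By scaling,
$$E(M(t)-M_u(t))=t^{1/2}\{e(t)-e(t/(1-u))\}.$$
Thus $e$ is nonincreasing, and so it is differentiable almost everywhere.

Let $\varphi$ be $u^{-1/2}$ times the indicator of the part of the cube with $x_1>1-u$, where $u<t$. Then $\|\varphi\|_2=1$. Adding $\varphi$ leaves $M_u(t)$ unchanged, and with probability at least $q$ it raises $M(t)$ by at least $tu^{1/2}$. By (3.2) with $\theta=1/2$,
$$E(M(t)-M_u(t))\ge cq^2tu^{1/2}.$$
Hence $q=0$ wherever $e$ is differentiable. □

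Let $\mathcal O$ be the set of $t\in(0,1)$ at which no maximizer has a face on the boundary. It is open by continuity and compactness, and it has measure $1$ almost surely.

For $0<\kappa<1/4$, let $\Omega(\kappa)$ be the event that some interval $I\subset[a,b]$ of length $\kappa$ has the following property: every $A\in\mathbb K$ with $|A|\in I$ and deficit at most $\kappa$ stays in the cube when its faces are pushed outward by $2\kappa$. These events increase to an almost sure event as $\kappa\downarrow0$. Fix $\kappa$ with $\mathbb P(\Omega(\kappa))>0$.

For $z\in[-\kappa,\kappa]^k$, obtain $A(z)$ from $A$ by moving face $i$ outward by $z_i$ times the length of the side perpendicular to it. Define the closed convex event
$$E_A=\big\{W(A(z))\le W(A)+L(h|A|)^{1/2}\text{ whenever }|A(z)|=|A|\big\}.$$
Let $E_A^\eta$ be the event that $W+\varphi\in E_A$ for some $\|\varphi\|_2\le\eta L^{1/2}$. For a set $J$ of faces put
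$$\Delta_J^\eta(A)=m\{z\in[-\kappa,\kappa]^k:\ |z_i|\le hL\text{ for }i\in J,\ E^\eta_{A(z)}\text{ occurs}\}.$$
This measures the locally optimal boxes that nearly share the faces $J$ with $A$.

By (3.1), the following holds on $\Omega(\kappa)\cap\Omega_h$.

(3.7) If $G\in\mathbb K$ has deficit $O((hL)^{1/2})$ and volume in the middle half of $I$, then $E_A$ occurs for every $A$ with $\|A-G\|\le h$.

LEMMA 3.3. *Let $\varepsilon>0$, let $J$ consist of $j\ge1$ faces, and put $\tau_j=h^{k-1+j/k-\varepsilon}$. There is a $c>0$ such that for small $h$ and every box $A$,*
$$\mathbb P(E_A,\ \Delta_J^0(A)>\tau_j)\le h^{k-1+c}.$$

PROOF. Any box can be mapped to any other by coordinate scalings, together with translations under (A$_2$). After normalization these maps preserve white noise, the norms of shifts and the definitions above. So the joint law of the events $E_A^\eta$ and the variables $\Delta_J^\eta(A)$ does not depend on $A$.

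Conjugating coordinate permutations, and reflections under (A$_2$), by these maps gives a finite group $\Gamma$ that fixes $A$ and is transitive on its faces. The joint law is unchanged when $J$ is replaced by $gJ$, $g\in\Gamma$.

Apply Lemma 3.1 to a ball $\mathbb C$ so small that each of its members is of the form $A(z)$ for every other member $A$. We obtain $\mathbb P(E_A)\le h^{k-1-o(1)}$, and we can fix $\eta>0$ with $\mathbb P(E_A^\eta)\le h^{k-1-\varepsilon/4}$. With probability tending to $1$, therefore,
$$Q:=m\{A\in\mathbb K^+:E_A^\eta\text{ occurs}\}\le h^{k-1-\varepsilon/2}.$$

Let $\mathbb B$ be the set of $A\in\mathbb K$ with $\Delta_{gJ}^\eta(A)>\tau_j$ for every $g\in\Gamma$. For $A\in\mathbb B$, the boxes whose faces $gJ$ are within $hL$ of those of $A$ contribute at least $c\tau_j$ to $Q$. By Fubini's theorem, the projection of $\mathbb B$ on the coordinates $gJ$ has measure at most $C(hL)^jQ/\tau_j$. The sets $gJ$ cover each index $|\Gamma|j/k$ times. So Fact 3.3 gives, with probability tending to $1$,
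$$m(\mathbb B)\le\big(C(hL)^jQ/\tau_j\big)^{k/j}\le CL^kh^{k-1+\varepsilon/2}.$$

On the other hand, apply (3.7) to maximizers whose volumes are $Ch$ apart. On $\Omega(\kappa)\cap\Omega_h$, the boxes $A\in\mathbb K$ for which $E_A$ occurs have measure at least $ch^{k-1}$. Remove $\mathbb B$, take expectations and use the two invariances. This yields
$$\mathbb P(E_A,\ \Delta_J^\eta(A)\le\tau_j)\ge ch^{k-1}.\tag{3.8}$$

If $\|\varphi\|_2\le\eta L^{1/2}$, then $\Delta_J^0(A)$ computed from $W+\varphi$ is at most $\Delta_J^\eta(A)$ computed from $W$. Hence no such shift takes the event in (3.8) into the event in the lemma. By Fact 3.2, the latter has probability at most
$$Ch^{\eta^2/4}\,\mathbb P(E_A)^2h^{-(k-1)}\le h^{k-1+\eta^2/5}.\qquad\square$$

For (F$_2$) we shall use a different setting. Call $D$ *localizing* if $d=1$, $k=2$, and on $\Omega_h$ every $A\in\mathbb K$ with deficit at most $Lh^{1/2}$ is within $h^{3/5}$ of $A^*(|A|)$. Here $A^*(t)\subset(0,1)$ is a fixed family of closed intervals whose endpoints have continuous, nonzero derivatives.

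PROPOSITION 3.2. *Let $0<y<k^{-1/2}$. Suppose either that $D=0$ and $\Omega=\Omega(\kappa)$, or that $D$ is localizing and $\Omega$ is the whole space. On $\Omega$, outside an event of probability $O(h^c)$, there is a $t\in[a+h,b]$ with*
$$M(t)-M(t-h)\ge y(2hL)^{1/2}.$$

PROOF. Fix $y'\in(y,k^{-1/2})$, then a large $N$, and then a small $\varepsilon>0$ depending on both. Partition the cube into cells of side $\ell\sim Nh$. A *grid box* is a box that is a union of cells. Let $W_0$ be the conditional expectation of $W$ given the cell totals, and put $W_1=W-W_0$ and $X_0=W_0-D$. The processes $W_0$ and $W_1$ are independent.

As a function of the face positions, $W_0$ is the multi-affine interpolation of the values of $W$ at grid boxes. So on $\Omega_h$, $W_0$ has Lipschitz constant at most $C(L/\ell)^{1/2}$ and $|W_1|\le C(\ell L)^{1/2}$.

STEP 1 (Candidates). For $t\in[a,b]$ let $G_t$ maximize
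$$X(G)-N^{-2}(L/h)^{1/2}\,\big||G|-t\big|$$
over the grid boxes in $\mathbb K$. This choice depends only on $W_0$. Work on $\Omega_h$ and put $s=\big||G_t|-t\big|$. Comparison with a nearby grid box of volume $t+O(\ell)$ gives
$$N^{-2}(L/h)^{1/2}(s-C\ell)\le C\{L(s+\ell)\}^{1/2}+Ch^{-2/5}(s+\ell).$$
Hence $s\le C_Nh$ for some $C_N\ge1$. Let $t$ run through a progression of step $3C_Nh$, omitting a bounded number of points at each end of $[a,b]$. The resulting boxes $G=G_t$ are distinct.

Let $\Sigma_i$ be the slab of volume $h$ just outside face $i$ of $G$. Let $A_G$ be the smallest box containing $G$ and all the $\Sigma_i$. Then $|A_G|=|G|+kh+O(h^2)$.

If $A'\in\mathbb K$ and $\big||A'|-|G|\big|\le2kh$, then $W_0(A')$ is an average of values at grid boxes of volume $|G|+O(\ell)$. The choice of $G$ gives $X_0(A')\le X(G)+C(hL)^{1/2}/N$. In particular, $G$ has deficit $O((hL)^{1/2})$. When $A_G$ lies in the cube, the Lipschitz bound also gives
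$$X_0(A_G)-X_0(A')\ge-C(hL/N)^{1/2}\quad\text{for }A'\in\mathbb K,\ |A'|=|A_G|-h,\tag{3.9}$$
with $C$ independent of $N$. Finally, on $\Omega_h$ the maximizers of $X$ of volume $|A_G|-h$ belong to
$$\mathbb V_G=\{A'\in\mathbb K:|A'|=|A_G|-h,\ X_0(A')\ge X_0(G)-Lh^{1/2}\}.$$

STEP 2 (Selection). On $\Omega$, outside probability $O(h^c)$, there is a family $\mathbb G$ of candidates with the following properties.

(a) $\mathbb G$ has at least $c/h$ members and diameter at most $a_0/4$. Their faces are at distance at least $c$ from the parallel sides of the cube, and (3.9) holds for each of them.

(b) For each $G\in\mathbb G$ and each set $J$ of $j\ge1$ faces, at most $Ch^{-1+j/k-\varepsilon}$ members of $\mathbb G$ have their faces $J$ in the same positions as $G$.

(c) For each $G\in\mathbb G$, the set $\mathbb V_G$ can be covered by $h^{-\varepsilon}$ balls of radius $h$.

Consider (c) first. On $\Omega_h$, all boxes of $\mathbb K$ within $h$ of $\mathbb V_G$ are $0$-close. These neighborhoods have bounded overlap as $G$ varies, because the volumes are separated. By Lemma 3.1 and Markov's inequality, the sum of the covering numbers is at most $h^{-1-\varepsilon/2}$ outside probability $O(h^c)$. So (c) excludes only $o(1/h)$ candidates.

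If $D$ is localizing, two candidates with a face in the same position have volumes within $Ch^{3/5}$ of each other. Each face is thus shared by $O(h^{-2/5})$ candidates. This gives (b), and (a) follows by the pigeonhole principle.

If $D=0$, keep the candidates with volume in the middle half of $I$. The balls of radius $h/2$ around them are disjoint, and $E_A$ occurs throughout these balls by (3.7). Apply Lemma 3.3 and Markov's inequality. Outside probability $O(h^c)$, all but $o(1/h)$ of the balls contain a box $A$ with $\Delta_J^0(A)\le\tau_j$ for all nonempty $J$. Among the corresponding candidates that satisfy (c), choose $c/h$ in a set of diameter at most $a_0\kappa/2$. Each of them that shares the faces $J$ with $G$ contributes at least $ch^k$ to $\Delta_J^0(A)$, where $A$ is the box just found near $G$. This proves (b).

Properties (a)–(c) involve only $W_0$. We now condition on $W_0$ and fix such a family.

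STEP 3 (A box with $k$ heavy slabs). For $G\in\mathbb G$ let $\Lambda_i\supset\Sigma_i$ be the layer of cells just outside face $i$. Put
$$\zeta_i=1_{\Sigma_i}-\frac h{|\Lambda_i|}1_{\Lambda_i},\qquad T_i(G)=\frac{W(\zeta_i)}{\|\zeta_i\|_2}.$$
The $\zeta_i$ have disjoint supports and integral zero on every cell. Also $\|\zeta_i\|_2^2=h(1+O(1/N))$. So $T_1(G),\dots,T_k(G)$ are independent standard normal variables, independent of $W_0$.

Call $G$ *heavy* if every $T_i(G)$ lies in $[y'(2L)^{1/2},\,y'(2L)^{1/2}+1]$. This has probability $q^k$, where $q=h^{y'^2+o(1)}$.

Suppose $G$ and $G'$ share exactly $j$ face positions, and discard those $j$ variables of $G'$. Among the remaining $2k-j$ variables, those at parallel faces are uncorrelated. Those at perpendicular faces have correlation $O(h)$. On the range concerned, their joint density is therefore $1+O(hL)$ times the product density. Both boxes are heavy with probability at most $(1+O(hL))q^{2k-j}$.

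By (a) and (b), the variance of the number of heavy boxes, divided by its squared mean, is at most
$$O(hL)+C\sum_{j=1}^kh^{j/k-\varepsilon}q^{-j}=O(h^c),$$
provided $\varepsilon<1/k-y'^2$. Outside probability $O(h^c)$, at least $q^k\#\mathbb G/2$ boxes are heavy.

STEP 4 (The increment). Write
$$W_1(A')=\sum_{i=1}^k\frac{T_i(G)}{\|\zeta_i\|_2}\int_{A'}\zeta_i+W_G(A').\tag{3.10}$$
The Gaussian process $W_G$ is independent of the $T_i(G)$. Its variances are at most $C\ell$, and its increments have variance at most $C\|A'-A''\|$.

Apply Dudley's bound and Borell's inequality on each ball in (c). The probability that $|W_G|$ exceeds $(hL/N)^{1/2}$ somewhere on $\mathbb V_G\cup\{A_G\}$ is at most $Ch^{c/N^2-\varepsilon}$, which is below $h^\varepsilon$ for small $\varepsilon$. The expected number of heavy boxes with such an excess is at most $h^\varepsilon q^k\#\mathbb G$. So, outside probability $O(h^c)$, some heavy $G$ has no such excess.

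For this $G$ let $A'$ be a maximizer of volume $|A_G|-h$. If $A'$ meets every $\Sigma_i$ in positive volume, then it contains $G$, and $\sum_i|A'\cap\Sigma_i|\le|A'|-|G|$. Otherwise this sum is at most $(k-1)h$. In either case
$$\sum_i\int_{A'}\zeta_i\le(k-1)h+O(h^2),\qquad\text{whereas}\qquad\sum_i\int_{A_G}\zeta_i\ge kh(1-C/N).$$
Each of these integrals is at most $h$ in absolute value. Each coefficient in (3.10) is $y'(2L/h)^{1/2}(1+O(1/N))$. Together with (3.9), this gives on $\Omega_h$
$$M(|A_G|)-M(|A_G|-h)\ge X(A_G)-X(A')\ge y'(2hL)^{1/2}-C(hL/N)^{1/2}.$$
Here $C$ does not depend on $N$, so a large $N$ completes the proof. □

PROOF OF THEOREM 1.1. Take $D=0$, so that $B-M$ is linear. Apply Propositions 3.1 and 3.2 and the Borel–Cantelli lemma along $h=\theta^r$, $r=1,2,\dots$, with $0<\theta<1$. The supremum of $B(t)-B(s)$ in (1.2) is monotone in $h$. Letting $\theta\uparrow1$ and $\kappa\downarrow0$ proves (1.2) for rational $a,b$, and hence for all $a,b$.

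If $[a,b]\subset\mathcal O$, the faces of the maximizers stay a positive distance from the parallel sides of the cube. Proposition 3.1(ii) then bounds the downward increments. For intervals use Proposition 3.1(iii). □

We turn to the shortt, and write $W(u)=W([0,u])$ and $W^\circ(u)=W(u)-uW(1)$. Let $F$ be the distribution function of $P$. By Komlós, Major and Tusnády (1975), for each $n$ we may choose $W$ so that the empirical process of the $F(X_i)$ differs from $W^\circ$ uniformly by $O_{\mathbb P}(n^{-1/2}\log n)$. Let $B$ be the corresponding version of (1.1).

LEMMA 3.4. *Uniformly in $a\le t\le b$,*
$$K_n(t)=M(t)-M\big(t-n^{-1/2}B(t)\big)+o_{\mathbb P}(n^{-1/4}).\tag{3.11}$$
*Here $D=0$ under* (F$_1$). *Under* (F$_2$), *$D$ depends on $n$ and is localizing for $h=\gamma n^{-1/2}$, for every fixed $\gamma>0$.*

PROOF. We first show that, uniformly on $[a_0,b_0]$,
$$\bar\alpha_n(t)=M(t)-tW(1)+O_{\mathbb P}(n^{-1/3}\log^2n)=B(t)+O_{\mathbb P}(n^{-1/7}).\tag{3.12}$$
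Under (F$_1$) this is immediate from the coupling.

Under (F$_2$) the shortest interval $[x_t,y_t]$ of mass $t$ is unique, and $f(x_t)=f(y_t)$. By the implicit function theorem, its endpoints have continuous derivatives $x_t'<0<y_t'$. Also $U'(t)=1/f(x_t)$ is continuously differentiable. Put $u_t=F(x_t)$, $A^*(t)=[u_t,u_t+t]$ and
$$\Psi(u,t)=t+u-F(F^{-1}(u)+U(t))\ge0.$$
Near the curve $u=u_t$, the function $\Psi$ is $C^2$. On the curve it vanishes together with its gradient, and
$$\partial_u^2\Psi=\{f'(x_t)-f'(y_t)\}/f(x_t)^2>0.$$
By uniqueness and compactness, $\Psi(u,t)$ is comparable to $(u-u_t)^2$. The coupling gives
$$\bar\alpha_n(t)=\sup_u\{W^\circ(u+t-\Psi)-W^\circ(u)-n^{1/2}\Psi\}+O_{\mathbb P}(n^{-1/2}\log n).$$

Put $\rho=n^{-1/3}\log n$. By the Brownian modulus, with probability tending to $1$ only $|u-u_t|\le\rho$ contributes to this supremum. There $\Psi=O(\rho^2)$, so deleting $\Psi$ from the argument of $W^\circ$ costs $O_{\mathbb P}(\rho(\log n)^{1/2})$.

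Define $D([u,u+t])=n^{1/2}\Psi(u,t)$ for $|u-u_t|\le\rho$. Continue it linearly in $|u-u_t|$ with slope $n^{1/2}\rho$. Its Lipschitz constant is $O(n^{1/6}\log n)=o(h^{-2/5})$. For $|u-u_t|\ge\rho$ it is at least $cn^{1/2}\rho|u-u_t|$. By (3.1), every interval with deficit at most $Lh^{1/2}$ then has $|u-u_t|\le\rho\le h^{3/5}$. So $D$ is localizing, and both parts of (3.12) follow.

Now let $V_n=U^{-1}\circ U_n$. The observations are almost surely distinct, so $\bar P_n(V_n(t))=\lceil nt\rceil/n$. Hence
$$n^{1/2}(V_n(t)-t)=-\bar\alpha_n(V_n(t))+O(n^{-1/2}).$$
By (3.12) and the monotonicity of $\bar P_n$, we have $V_n(t)=t-n^{-1/2}B(t)+O_{\mathbb P}(n^{-1/2-1/7})$ uniformly on $[a,b]$. Since $U$ is $C^2$,
$$K_n(t)=\bar\alpha_n(t)-\bar\alpha_n(V_n(t))+O_{\mathbb P}(n^{-1/2}).$$
Insert the first part of (3.12) and use (3.1) for $M$. This yields (3.11). □

PROOF OF THEOREM 1.2. Put $r_n=n^{-1/4}(\frac12\log n)^{1/2}$ and $B^*=\sup_{[a,b]}|B|$. Then $B^*>0$ almost surely, and $\sup_{[a,b]}|\beta_n|=B^*+o_{\mathbb P}(1)$.

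Fix $\gamma>0$. Proposition 3.1 with $k=2$ shows that, on a neighborhood of $[a,b]$,
$$\sup_{|t-s|\le\gamma n^{-1/2}}|M(t)-M(s)|\le(\gamma^{1/2}+o_{\mathbb P}(1))\,r_n.\tag{3.13}$$
By monotonicity in $\gamma$ and (3.11), $\sup_{[a,b]}|K_n|\le((B^*)^{1/2}+o_{\mathbb P}(1))r_n$.

For the converse let $\delta>0$. Since $B$ is continuous, there is a finite list of intervals $I\subset[a,b]$ and numbers $\gamma\ne0$ with the following property. With probability at least $1-\delta$, one pair on the list satisfies $|B-\gamma|\le\delta$ on $I$ and $|\gamma|\ge B^*-\delta$.

By Proposition 3.2, each $I$ contains an interval of length $|\gamma|n^{-1/2}$ over which $M$ rises by at least $(|\gamma|^{1/2}-o_{\mathbb P}(1))r_n$. Let $t$ be its right endpoint if $\gamma>0$ and its left endpoint if $\gamma<0$. By (3.11) and (3.13),
$$|K_n(t)|\ge(|\gamma|^{1/2}-\delta^{1/2}-o_{\mathbb P}(1))\,r_n.$$
Letting $\delta\downarrow0$ proves (1.3). □

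For the last two theorems define
$$S(v)=-2^{-1/2}\min_u\{R(u)+R(u+v)+Z(u+v)-Z(u)\},\qquad v\in\mathbb R.$$
By scaling and the symmetry of $Z$, $-S(v)$ has the law of $|v|^{1/2}\Xi$. The next proof magnifies a Brownian path at its maximum, as in Asmussen, Glynn and Pitman (1995).

LEMMA 3.5. *Fix $t\in(a_0,b_0)$. Let $h\downarrow0$ under* (F$_1$), *and let $h=n^{-1/2}$ under* (F$_2$). *The processes*
$$v\mapsto h^{-1/2}\{M(t+hv)-M(t)\}$$
*converge in law to $S$, uniformly on compact sets, and are asymptotically independent of $B(t)$. Under* (F$_1$) *the convergence is mixing, that is, it holds conditionally on any fixed event of positive probability.*

PROOF. Put $\xi(u)=W(u+t)-W(u)$ and $\upsilon(u)=W(u+t)+W(u)$. On an interval $I$ shorter than $t$, their increments are independent Brownian motions of variance $2$. Moreover,
$$W(u+t+w)-W(u)=\tfrac12\{\xi(u+w)+\xi(u)+\upsilon(u+w)-\upsilon(u)\}.\tag{3.14}$$
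Let $M_I(w)$ be the maximum of (3.14) over $u,u+w\in I$.

Given the location $u^*$ of the maximum of $\xi$ on $I$, the two sides of $(\xi(u^*)-\xi(u^*+\cdot))/\sqrt2$ are independent Brownian meanders [Denisov (1984)]. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process on the same interval [Imhof (1984)].

Replace the meanders by Bessel processes for the moment. With probability tending to $1$, $h^{-1/2}\{M_I(hv)-M_I(0)\}$ then coincides on any compact set of $v$ with $S$ computed from $h^{-1/2}R(h\,\cdot)$ and $h^{-1/2}Z(h\,\cdot)$. These rescaled processes have a fixed law, and they are mixing by Blumenthal's zero–one law. Mixing convergence is preserved by an absolutely continuous change of measure, so it also holds for the meanders.

Under (F$_1$), divide $[0,1-t]$ into finitely many such intervals $I$. The maximizer of $\xi$ on $[0,1-t]$ is almost surely unique, because $\xi$ is a continuous Gaussian process with nondegenerate increments [Kim and Pollard (1990), Lemma 2.6]. It is interior to one $I$, and for that $I$ we have $M(t+w)=M_I(w)$ for all small $w$. Mixing now gives the assertion.

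Under (F$_2$), replace $\xi(u)$ by $\xi(u)-D([u,u+t])$. The right side of (3.14) then equals $X([u,u+t+w])$ up to $O(n^{1/6}|w|\log n)$. This error is $o(h^{1/2})$ for $w=O(h)$.

Write $u=u_t+n^{-1/3}s$ and multiply increments by $n^{1/6}$. The drift becomes $n^{2/3}\Psi(u_t+n^{-1/3}s,t)$. It is at least $cs^2$ for $|s|\le\log n$, and it converges in $C^1$ on compact sets to a quadratic. Consequently, with probability close to $1$, all points within $1$ of the rescaled maximum lie in a fixed interval $|s|<K$. By (3.1), these points include the maximizers for the volumes $t+hv$ with $v$ bounded.

On $|s|\le K+1$ the Cameron–Martin densities of the drifts converge in $L^1$. The mixing result above therefore applies, with lag $n^{1/3}h\to0$. The process so obtained uses only the increments of $W$ on two intervals of length $O(n^{-1/3})$. Since $B(t)$ is within $o_{\mathbb P}(1)$ of a variable independent of these increments, asymptotic independence follows. □

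PROOF OF THEOREM 1.3. By Lemmas 3.4 and 3.5, $n^{1/4}K_n(t)\to_d-S(-B(t))$, with $S$ independent of $B(t)$. This is (1.5).

For the symmetry of $\Xi$, assume (F$_1$) and let $T$ be uniform on $[a,b]$ and independent of $W$. By Lemma 3.5,
$$h^{-1/2}\{M(T+h)-M(T)\}\to_d-\Xi,\qquad h^{-1/2}\{M(T)-M(T-h)\}\to_d\Xi.$$
The laws of the two left sides differ by $O(h)$ in total variation. So $\Xi$ is symmetric, and Proposition 2.1 gives the remaining assertions. □

PROOF OF THEOREM 1.4. Suppose $B$ is a semimartingale on $[a,b]$. By Fubini's theorem there is a $t\in(a,b)$ at which its finite variation part and its quadratic variation are almost surely differentiable. Let $\sigma^2$ be the derivative of the quadratic variation at $t$. Being a left derivative, $\sigma^2$ is determined by the past at time $t$.

By the Dambis–Dubins–Schwarz theorem, the local martingale part after time $t$ is a time change of a Brownian motion independent of that past. Hence
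$$\big(\sigma,\ h^{-1/2}\{B(t+h)-B(t)\}\big)\to_d(\sigma,\ \sigma Z(1)),$$
with $Z(1)$ independent of $\sigma$. By the mixing assertion of Lemma 3.5, the second coordinate of the limit is independent of $\sigma$ and has the law of $-\Xi$. Thus $\sigma$ is constant and $\Xi$ is centered normal or zero. This contradicts Proposition 2.1. □
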